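# Quasigradient Methods with Noise for the Global Solution of Randomly Perturbed Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonconvex optimal control problem is considered in which the system is affine in the control, the control cost is quadratic, and white noise of fixed intensity is added to the control. The rest of the cost is assumed to be bounded below and to have a square-integrable gradient. It is proved that the quasigradient method, supplied with suitable noise, preserves the law of the globally optimal process exactly, for every step $\alpha\in(0,2)$. Each iteration improves a nonoptimal law, and the cost converges to the global minimum without a parametric search or an acceptance test. For dissipative bilinear systems with norm-preserving controls and an indefinite quadratic cost, the convergence is geometric. Its ratio depends on the step, the noise, the dissipation and bounds on the data, but not on the dimensions or the horizon. A switching variant for deterministic problems with polyhedral constraints is also justified.

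**Key words:** functional increment; quasigradient; nonlocal improvement; global convergence

## 1 Introduction

A quasigradient is the derivative of the Hamiltonian with respect to the control, evaluated at the new phase state with the conjugate objects of the old control. Wang, Li and Srochko [1] showed that for LQ-problems (bilinear system, cost quadratic in the state) a quasigradient step never increases the cost, whatever its parameter in $[0,1]$. They obtained a minimizing sequence in the convex case; see also [2]. The same mechanism underlies the monotonic schemes of quantum control and the recent exact increment formulas [3,4]. Without convexity, the general theory gives monotonicity or convergence to extremals [4,5]. Global conclusions are known in special situations, such as controllable closed quantum systems on a long horizon [6].

Noise is the usual way to leave a nonoptimal extremal. Added to the gradient method, it gives the Langevin algorithm, which is applied to control in [7]. With a fixed step this algorithm has in general the wrong limit law, so one must decrease the step or reject some iterations [8]. Thus a subproblem of the kind that the quasigradient was meant to remove comes back. Policy gradient methods for noisy problems need a backward stochastic equation at each step, and their linear convergence in [9] requires, for example, a sufficiently short horizon or sufficiently strong convexity or dissipation.

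In this paper it is shown that the quasigradient removes the error of the Langevin algorithm completely, for every step. Nonlocal improvement then holds for the law of the process and leads to the global optimum of the noisy problem (Theorem 1). Theorem 2 gives a rate under Lipschitz and logarithmic Sobolev conditions. Theorem 3 verifies these conditions, uniformly in the dimensions and the horizon, for dissipative LQ-problems with norm-preserving controls. No convexity or smallness is assumed there. Theorem 4 treats control constraints.

The closest sampling procedures are the Gibbs sampler with a fixed scanning order [10] and Adler's overrelaxation [11], which needs Gaussian conditional laws. Our method may be viewed as their continuous-time form. Entropy contraction is known for the Gibbs sampler with a random order under strong log-concavity [12]. A number of iterations logarithmic in the horizon is known for a discrete-time particle method under strong mixing conditions on the transition densities [13]. Neither assumption is made below. To our knowledge, the exact invariance and the resulting rates are new.

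The problem is posed on $T=[0,t_1]$:

$$dx=f_0(x,t)\,dt+\sum_{i=1}^r f_i(x,t)\circ du_i,\quad x(0)=x^0,\qquad du=v\,dt+d\beta, \tag{1}$$

$$\mathbb E\Big[\Phi(u)+\frac12\int_T|v|^2dt\Big]\to\min,\qquad \Phi(u)=\varphi(x(t_1))+\int_TF(x,t)\,dt. \tag{2}$$

Here $x(t)\in\mathbb R^n$, $v(t)\in\mathbb R^r$ is a nonanticipating control, and $\circ$ denotes the Stratonovich integral. The Wiener process $\beta$ has covariance $\varepsilon tI$, where $\varepsilon>0$ is fixed, and its law is denoted by $\gamma$. We call the path $u$, with $u(0)=0$, the *input*.

Let $\mathcal H$ be the space of absolutely continuous $h$ with $h(0)=0$ and $|h|^2=\int_T|\dot h|^2dt<\infty$. The Malliavin gradient $\nabla_t\Phi$ represents the derivative along $h$ as $\int_T\langle\nabla_t\Phi,\dot h\rangle dt$. We suppose that

**(A)** $\Phi$ is bounded below and belongs to the Sobolev space $W^{1,2}(\gamma)$.

This holds, for instance, for smooth data bounded together with their derivatives [14].

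We use the Föllmer and Boué–Dupuis representation of the relative entropy $\mathrm{KL}$; see [15]. If $v$ generates an input with law $\mu$, then $\varepsilon\,\mathrm{KL}(\mu|\gamma)\le\frac12\mathbb E\int_T|v|^2dt$. Every $\mu$ of finite entropy is generated, in the weak sense and with equality, by a control depending on the past of $u$. Hence (1), (2) is the problem of minimizing

$$J(\mu)=\int\Phi\,d\mu+\varepsilon\,\mathrm{KL}(\mu|\gamma)=J^*+\varepsilon\,\mathrm{KL}(\mu|\pi), \tag{3}$$

where

$$J^*=-\varepsilon\log\int e^{-\Phi/\varepsilon}d\gamma,\qquad d\pi=e_*\,d\gamma,\qquad e_*=e^{(J^*-\Phi)/\varepsilon}.$$

So $J^*$ is the global minimum and $\pi$ is the law of the optimal input.

## 2 Quasigradient method of improvement with noise

Let $u$ be the old input and $w$ the new one. Denote by $w^t$ the input with the increments of $w$ on $[0,t]$ and those of $u$ on $[t,t_1]$. Define the quasigradient

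$$q(t)=q(t;u,w)=-\nabla_t\Phi(w^t). \tag{4}$$

If $S(t,x;u)$ is the part of $\Phi$ accumulated on $[t,t_1]$ from the state $x$ under the input $u$, the usual formula for the gradient gives

$$q_i(t)=\langle p(x(t,w),t),f_i(x(t,w),t)\rangle,\qquad p(x,t)=-S_x(t,x;u). \tag{5}$$

Fix $\alpha\in(0,2)$ and put $\rho=1-\alpha$, $\sigma=\sqrt{\alpha(2-\alpha)}$. One iteration of the method is

$$dw=(1-\alpha)\,du+\alpha\,q(t;u,w)\,dt+\sigma\,d\beta, \tag{6}$$

where $\beta$ has law $\gamma$ and is independent of $u$. For an LQ-problem without noise, (6) is the projection quasigradient method of [1] with $U=\mathbb R^r$ and the integrand $F+\frac12|v|^2$.

For comparison, replace $q$ in (6) by the ordinary antigradient $-\nabla_t\Phi(u)$. Take $r=t_1=1$ and $\Phi(u)=\frac\theta2u(1)^2$, $\theta>0$. The iteration is then unstable for $\alpha(1+\theta)\ge2$. For smaller $\alpha$ the limit variance of $u(1)$ is

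$$\frac{\varepsilon}{1+\theta}\cdot\frac{2-\alpha}{2-\alpha(1+\theta)},$$

while the optimal variance is $\varepsilon/(1+\theta)$. Thus no fixed step is exact for the gradient method.

To justify (6), introduce the reference law $\Gamma$ of the pair $(u,w)$, under which $w=\rho u+\sigma B$ with $u,B$ independent of law $\gamma$. Then $B'=(u-\rho w)/\sigma$ has law $\gamma$, is independent of $w$, and

$$w-u=\frac\alpha\sigma(B-B').$$

Let $\mathcal F_s$ be generated by $u$ and by $B$ on $[0,s]$. Let $\mathcal G_s$ be generated by $w$ and by the increments of $B'$ on $[s,t_1]$. The input $w^s$ has law $\gamma$ and is measurable for both $\mathcal F_s$ and $\mathcal G_s$. Therefore

$$\mathbb E_\Gamma\int_T|q|^2ds=\int|\nabla\Phi|^2d\gamma<\infty,$$

and $q$ has both a forward Itô integral with respect to $B$ and a backward Itô integral with respect to $B'$.

The following increment formula is related to the two-sided calculus of Pardoux and Protter [16] and to the Lyons–Zheng decomposition [17].

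**Lemma 1** For every $t\in T$, $\Gamma$-almost surely,

$$\Phi(w^t)-\Phi(u)=-\frac\alpha\sigma\Big(\int_0^t\langle q,dB\rangle-\int_0^t\langle q,\overleftarrow{dB'}\rangle\Big). \tag{7}$$

**Proof** By the Itô isometry, both sides are continuous linear maps from $W^{1,2}(\gamma)$ to $L^2(\Gamma)$. So we may take $\Phi(u)=G(u(\tau_1),\dots,u(\tau_l))$, with $G$ smooth and bounded together with its derivatives.

Consider partitions $0=s_0<\dots<s_m=t$ that contain all $\tau_i<t$ and whose mesh tends to zero. Let $\Delta_j$ denote the increment on $[s_j,s_{j+1}]$. Let $G_j(y)$ be the value of $\Phi$ on an input with the increments of $w$ before $s_j$, the increments of $u$ after $s_{j+1}$, and the total increment $y$ between these times. Then

$$\Phi(w^t)-\Phi(u)=\sum_j\big(G_j(\Delta_jw)-G_j(\Delta_ju)\big).$$

Expand each $G_j$ at zero. The sum of the third order remainders tends to zero in $L^1$.

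The step functions with values $G_j''(0)$ converge uniformly to a piecewise continuous function. Since $u$ and $w$ have the same quadratic variation $\varepsilon sI$, their second order terms have the same limit in probability and cancel.

The first order terms equal

$$\frac\alpha\sigma\sum_j\langle G_j'(0),\Delta_jB-\Delta_jB'\rangle .$$

The vector $G_j'(0)$ is measurable for both $\mathcal F_{s_j}$ and $\mathcal G_{s_{j+1}}$, and the corresponding step functions converge boundedly to $-q$. Hence the two sums converge to the two integrals in (7). Lemma 1 is proved.

Define

$$\mathcal E_t=\exp\Big(\frac{\alpha}{\varepsilon\sigma}\int_0^t\langle q,dB\rangle-\frac{\alpha^2}{2\varepsilon\sigma^2}\int_0^t|q|^2ds\Big). \tag{8}$$

Let $\mathcal E'_t$ be the same expression with $\overleftarrow{dB'}$ in place of $dB$. We omit the index when $t=t_1$. Formula (7) takes the form

$$e_*(u)\,\mathcal E_t=e_*(w^t)\,\mathcal E'_t. \tag{9}$$

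**Lemma 2** We have $\mathbb E_\Gamma[\mathcal E\,|\,u]=\mathbb E_\Gamma[\mathcal E'\,|\,w]=1$. The probability measure

$$d\Pi=e_*(u)\,\mathcal E\,d\Gamma=e_*(w)\,\mathcal E'\,d\Gamma$$

is equivalent to $\Gamma$, and both of its marginals equal $\pi$.

**Proof** Nonnegative local martingales are supermartingales. Hence $\mathbb E_\Gamma[\mathcal E|u]\le1$ and $\mathbb E_\Gamma[\mathcal E'_t|\mathcal G_t]\le1$.

Let $\tau_m$ be the first time at which $\int_0^t|q|^2ds$ reaches $m$, with $\tau_m=\infty$ if there is none. By Novikov's condition, $d\Pi_m=e_*(u)\mathcal E_{\tau_m\wedge t_1}d\Gamma$ is a probability measure. Using (4), (9) and the $\mathcal G_t$-measurability of $w^t$, we obtain

$$\begin{aligned}
m\,\Pi_m(\tau_m\le t_1)&\le\int_T\mathbb E_\Gamma\big[e_*(u)\mathcal E_t|q(t)|^2\mathbf 1_{t<\tau_m}\big]dt\\
&\le\int_T\mathbb E_\Gamma\big[e_*(w^t)\mathcal E'_t|\nabla_t\Phi(w^t)|^2\big]dt\le\int|\nabla\Phi|^2d\pi .
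\end{aligned}$$

The last integral is finite because $e_*$ is bounded. So the mass of $\Pi$ is at least $\Pi_m(\tau_m>t_1)$, which tends to one. Since $e_*>0$ and both conditional expectations in the lemma are at most one, they equal one almost surely. The remaining statements follow from (9). Lemma 2 is proved.

Introduce the transition laws

$$P(u,dw)=\mathcal E\,\Gamma(dw|u),\qquad P^*(w,du)=\mathcal E'\,\Gamma(du|w).$$

By Girsanov's theorem, $P(u,\cdot)$ is the law of a weak solution of (6), and we take this solution as the result of the iteration. Lemma 2 says that $\pi P=\pi$. It also shows that if $\mu$ has density $g$ with respect to $\pi$, then $\mu P$ has density $P^*g$.

Let $\mu_k=\mu_0P^k$ be the law of the $k$-th iterate $u^k$.

**Theorem 1** Suppose that (A) holds, $\alpha\in(0,2)$ and $J(\mu_0)<\infty$. Then $J(\mu_{k+1})<J(\mu_k)$ unless $\mu_k=\pi$, and

$$J(\mu_k)\to J^*,\qquad k\to\infty.$$

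**Proof** Write $\mathrm{Ent}_\mu g=\int g\log g\,d\mu-\int g\,d\mu\,\log\int g\,d\mu$ and $g_k=d\mu_k/d\pi$. By (3) and Lemma 2,

$$\frac{J(\mu_k)-J(\mu_{k+1})}{\varepsilon}=\mathrm{Ent}_\pi g_k-\mathrm{Ent}_\pi P^*g_k=\int\mathrm{Ent}_{P^*(w,\cdot)}g_k\;\pi(dw)\ge0. \tag{10}$$

Under $\Gamma$, conditioning on $w$ multiplies the $j$-th Wiener chaos of a function of $u$ by $\rho^j$. Hence, for bounded $g$ and $\tilde g$,

$$\mathbb E_\Gamma\big(g(u)-\tilde g(w)\big)^2\ge\sigma^2\,\mathrm{Var}_\gamma\,g. \tag{11}$$

If the difference (10) vanishes, then $g_k(u)=g_{k+1}(w)$ almost surely for $\Pi$, and therefore for $\Gamma$. Applying (11) to $\arctan g_k$ and $\arctan g_{k+1}$, we find that $g_k$ is constant. This means $\mu_k=\pi$.

To prove convergence, first let $g_0$ be bounded. All $g_k$ have the same bound, and

$$\mathbb E_\Pi\big(g_k(u)-g_{k+1}(w)\big)^2=\|g_k\|^2_{L^2(\pi)}-\|g_{k+1}\|^2_{L^2(\pi)}\to0.$$

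Since $\Gamma\ll\Pi$ and the differences are bounded, they also tend to zero in $L^2(\Gamma)$. By (11), $\mathrm{Var}_\gamma\,g_k\to0$. As $e_*$ is bounded and $\int g_kd\pi=1$, we get $g_k\to1$ in $L^2(\pi)$. Thus $\mathrm{KL}(\mu_k|\pi)\to0$.

For unbounded $g_0$, write $\mu_0=(1-\theta)\mu'+\theta\mu''$, where $\mu'$ and $\mu''$ are the normalized restrictions of $\mu_0$ to $\{g_0\le m\}$ and $\{g_0>m\}$. Convexity of the entropy, (10) and the bounded case give

$$\limsup_k\mathrm{KL}(\mu_k|\pi)\le\theta\,\mathrm{KL}(\mu''|\pi)=\int_{g_0>m}g_0\log g_0\,d\pi-\theta\log\theta .$$

The right side tends to zero as $m\to\infty$. Theorem 1 is proved.

The rate is determined by two constants. The first is a Lipschitz constant of the quasigradient: for each $h\in\mathcal H$, $\Gamma$-almost surely,

$$\|q(\cdot\,;u,w+h)-q(\cdot\,;u,w)\|_{L^2(T)}\le L|h|. \tag{12}$$

The second is a logarithmic Sobolev constant of $\pi$:

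$$\mathrm{Ent}_\pi g\le\frac{\varepsilon\Lambda}{2}\int\frac{|\nabla g|^2}{g}\,d\pi \tag{13}$$

for all $g\in W^{1,2}(\gamma)$ lying between two positive constants. By Gross's inequality, $\gamma$ satisfies (13) with $\Lambda=1$. By the Holley–Stroock lemma, $\pi$ satisfies it with $\Lambda=\exp(\operatorname{osc}\Phi/\varepsilon)$ if $\Phi$ is bounded [18].

**Theorem 2** Under the conditions of Theorem 1 and (12), (13),

$$J(\mu_{k+1})-J^*\le\frac{\Lambda K^2}{1+\Lambda K^2}\big(J(\mu_k)-J^*\big),\qquad K^2=\frac{(|1-\alpha|+\alpha L)^2}{\alpha(2-\alpha)}.$$

For $\alpha=1/(1+L)$ one has $K^2\le2L$.

**Proof** We derive a reverse logarithmic Sobolev inequality for $P^*$, in the sense of [18]. Let $g$ lie between two positive constants and put $\bar g=P^*g$. Denote by $\mathbb E^*$ and $\mathrm{Ent}^*$ the expectation and the entropy for $P^*(w,\cdot)$. Under this law

$$du=\rho\,dw+\alpha q\,dt+\sigma\,d\beta',$$

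where $\beta'=B'-\frac\alpha\sigma\int q\,dt$ is a Wiener process in reverse time.

Take $h\in\mathcal H$ with $|h|\le1$, and put

$$\xi=\sigma^{-1}\big(\rho\dot h+\alpha q(\cdot\,;u,w+h)-\alpha q(\cdot\,;u,w)\big),\qquad N=\frac1\varepsilon\int_T\langle\xi,\overleftarrow{d\beta'}\rangle .$$

By (12), $\|\xi\|_{L^2}\le K|h|$. By (8) and the Cameron–Martin formula, the density of $P^*(w+h,\cdot)$ with respect to $P^*(w,\cdot)$ is $\exp(N-\|\xi\|_{L^2}^2/2\varepsilon)$. Consequently

$$\mathbb E^*e^{\lambda N}\le e^{\lambda^2K^2|h|^2/2\varepsilon}\quad(\lambda\in\mathbb R),\qquad \bar g(w+h)-\bar g(w)=\mathbb E^*[gN]+O(|h|^2),$$

with a remainder uniform in $w$. The entropy inequality gives

$$\lambda\,\mathbb E^*[gN]\le\mathrm{Ent}^*g+\bar g\log\mathbb E^*e^{\lambda N}.$$

Optimizing in $\lambda$, we obtain, for almost every $w$,

$$|\bar g(w+h)-\bar g(w)|\le K|h|\sqrt{2\bar g\,\mathrm{Ent}^*g/\varepsilon}+O(|h|^2).$$

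A bounded function that satisfies a uniform Lipschitz estimate along each $h\in\mathcal H$, almost surely, belongs to $W^{1,2}(\gamma)$ [19]. Its difference quotients converge in probability to its directional derivatives. Using a countable dense set of directions, we conclude that

$$|\nabla\bar g|^2\le\frac{2K^2}{\varepsilon}\,\bar g\;\mathrm{Ent}^*g.$$

Together with (13) and the identity in (10), this yields

$$\mathrm{Ent}_\pi\bar g\le\Lambda K^2\big(\mathrm{Ent}_\pi g-\mathrm{Ent}_\pi\bar g\big).$$

Solve for $\mathrm{Ent}_\pi\bar g$, substitute $g=\min(g_k,m)+1/m$, and let $m\to\infty$. Lower semicontinuity of the entropy and (3) give the estimate. For $\alpha=1/(1+L)$ we have $K^2=4L^2/(1+2L)$. Theorem 2 is proved.

## 3 The convergence for nonconvex LQ-problems

Now let

$$f_i=A_i(t)x+b_i(t),\qquad\varphi=\langle c,x\rangle+\tfrac12\langle x,Dx\rangle,\qquad F=\langle a(t),x\rangle+\tfrac12\langle x,Q(t)x\rangle,$$

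with coefficients smooth in $t$. Here $\Phi\in W^{1,2}(\gamma)$ [14], so (A) only requires a lower bound for $\Phi$. The function $S$ is quadratic in $x$, and

$$p(x,t)=\psi(t,u)+\Psi(t,u)(x-x(t,u)).$$

For a smooth input, $\psi$ and $\Psi$ are the conjugate objects of [1]. We write $q_i(x,t)=\langle p(x,t),f_i(x,t)\rangle$.

First we show that an iteration reduces to Cauchy problems. For this purpose adjoin a constant coordinate to $x$, so that the terms $b_i$ are absorbed in $A_i$. Let $X_u(t)$ be the fundamental matrix of (1).

**Lemma 3** Suppose that (A) holds, and put $\zeta=\rho u+\sigma\beta$. For $\gamma\otimes\gamma$-almost all $(u,\beta)$, the ordinary differential equation

$$\dot y=\alpha\sum_{i=1}^rq_i(X_\zeta y,t)\,X_\zeta^{-1}A_iX_\zeta\,y,\qquad y(0)=x^0, \tag{14}$$

has a unique solution on $T$. The input $w(t)=\zeta(t)+\alpha\int_0^tq(X_\zeta y,s)\,ds$ has the conditional law $P(u,\cdot)$.

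**Proof** By the Wong–Zakai theorem [20], along a subsequence of dyadic piecewise linear interpolations, the fundamental matrices and their inverses converge uniformly for $\gamma$-almost every input. Define $X$ by this limit. For $h\in\mathcal H$,

$$X_{\zeta+h}=X_\zeta Y,\qquad\dot Y=\sum_i\dot h_i\,X_\zeta^{-1}A_iX_\zeta\,Y,\quad Y(0)=I.$$

For the interpolations this is variation of constants. The interpolations of $h$ converge in $\mathcal H$, so the formula holds in the limit, simultaneously for all $h$.

Take $(u,w)$ with law $\gamma(du)P(u,dw)$, and put $h=\alpha\int q\,dt$ and $\beta=B-h/\sigma$. By Girsanov's theorem, $(u,\beta)$ has law $\gamma\otimes\gamma$, and $w=\zeta+h$. By the last formula and (5), $y=X_\zeta^{-1}x(\cdot,w)$ solves (14) on $T$. The right side of (14) is a polynomial in $y$ with continuous coefficients, so this solution is unique. Lemma 3 is proved.

Return to the original coordinates. Consider dissipative systems in which the control preserves the norm:

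$$\langle A_0(t)x,x\rangle\le-\nu|x|^2\ \ (\nu>0),\qquad A_i^{\mathrm T}=-A_i,\quad b_i=0\quad(1\le i\le r). \tag{15}$$

The Bloch equations with relaxation are an example. Let $M$ bound the Euclidean or operator norms of $x^0,b_0,c,D,a,Q$ and of $\sum_{i\ge1}v_iA_i$ for $|v|\le1$. The matrices $D,Q$ may be indefinite, and no relation between $M$, $\nu$ and $\varepsilon$ is assumed.

**Theorem 3** Under (15), there is a constant $C=C(\nu,M,\varepsilon)$, independent of $n$, $r$ and $t_1$, such that for $\mu_0=\gamma$ and every $\alpha\in(0,2)$,

$$J(\mu_k)-J^*\le C(1+t_1)\exp\big(-\alpha(2-\alpha)k/C\big).$$

In the proof, $C$ denotes various constants depending only on $\nu,M,\varepsilon$. By (15), the ball $\mathbb B$ of radius $R=M\max(1,1/\nu)$ about the origin is invariant. Two trajectories with the same input satisfy

$$|\Delta x(t)|\le e^{-\nu(t-s)}|\Delta x(s)|,\qquad s\le t. \tag{16}$$

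Choose $\kappa=\kappa(\nu,M,\varepsilon)>0$ so that $\varphi/\varepsilon$ and $F/\varepsilon$ have Lipschitz constants at most $\kappa$ and $\nu\kappa$ on $\mathbb B$. Define the convex cones

$$\mathcal K(\lambda)=\{\chi\ge0:\ \chi(x)\le e^{\lambda|x-y|}\chi(y)\ \text{ for }x,y\in\mathbb B\}.$$

Fix an input on $[s,t]$ and $\chi\in\mathcal K(\lambda)$. By (16), as a function of $x(s)$,

$$\exp\Big(-\frac1\varepsilon\int_s^tF\,d\tau\Big)\chi(x(t))\ \in\ \mathcal K\big(\kappa+(\lambda-\kappa)e^{-\nu(t-s)}\big). \tag{17}$$

The same is true of its average over $\gamma$, which we denote by $\mathcal L_{s,t}\chi$.

For an interval $I=[\tau_0,\tau_1]\subset T$, let $\mathcal C(I)$ be the class of laws of input increments on $I$ whose density with respect to $\gamma$ is proportional to

$$\exp\Big(-\frac1\varepsilon\int_IF\,d\tau\Big)\chi(x(\tau_1)),\qquad x(\tau_0)\in\mathbb B,\quad0\ne\chi\in\mathcal K(\kappa).$$

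Then $\pi\in\mathcal C(T)$. By (17), conditioning on an initial or a final part of the increments gives a law of the same class on the remaining interval.

**Lemma 4** Take a law in $\mathcal C(I)$ and $\tau_0\le s<t\le\tau_1$. Let $\pi_1,\pi_2$ be the laws of the increments on $[\tau_0,s]$ and $[t,\tau_1]$, and let $\pi_{12}$ be their joint law. Then $z=d\pi_{12}/d(\pi_1\otimes\pi_2)$ satisfies

$$|z-1|\le Ce^{-(t-s)/C}.$$

**Proof** We use the cone method of Birkhoff, as in [21]. Put $\kappa'=\kappa(1+e^{-\nu})<2\kappa$. By (17), the operators $\mathcal L$ preserve $\mathcal K(\kappa)$. Over a unit interval they map $\mathcal K(2\kappa)$ into $\mathcal K(\kappa')$.

There is $\eta=\eta(\kappa,\nu,R)\in(0,1)$ with the following property:

$$\chi,\tilde\chi\in\mathcal K(\kappa'),\quad\chi(0)\ge\tilde\chi(0)\quad\Longrightarrow\quad\chi-\eta\tilde\chi\in\mathcal K(2\kappa). \tag{18}$$

Indeed, $\tilde\chi\le e^{2\kappa'R}\chi$ on $\mathbb B$. So, for small $\eta$, almost everywhere

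$$|\nabla(\chi-\eta\tilde\chi)|\le\kappa'(\chi+\eta\tilde\chi)\le2\kappa(\chi-\eta\tilde\chi).$$

Take $\chi_0,\tilde\chi_0\in\mathcal K(\kappa)$ equal to one at the origin, and let $\chi_j,\tilde\chi_j$ be their images after $j$ unit steps. We construct numbers $l_j^-,l_j^+$ such that

$$\chi_j-l_j^-\tilde\chi_j\in\mathcal K(2\kappa),\qquad l_j^+\tilde\chi_j-\chi_j\in\mathcal K(2\kappa).$$

By (18), we can start with $l_0^-=\eta$ and $l_0^+=1/\eta$. After one more step, both differences lie in $\mathcal K(\kappa')$, and their sum is $(l_j^+-l_j^-)\tilde\chi_{j+1}$. At the origin, one of them is at least half of this sum. By (18), we can increase $l_j^-$ or decrease $l_j^+$ by $\frac\eta2(l_j^+-l_j^-)$. Hence

$$\operatorname{osc}\log(\chi_j/\tilde\chi_j)\le\log(l_j^+/l_j^-)\le\eta^{-2}(1-\eta/2)^j.$$

Denote the two parts of the input by $\omega_1,\omega_2$. Up to factors depending on only one part, $z(\omega_1,\omega_2)$ equals $(\mathcal L_{s,t}\chi_{\omega_2})(x(s,\omega_1))$, where $\chi_{\omega_2}\in\mathcal K(\kappa)$ by (17). Therefore

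$$z(\omega_1,\omega_2)\,z(\omega_1',\omega_2')\le e^{d}\,z(\omega_1,\omega_2')\,z(\omega_1',\omega_2),\qquad d=\eta^{-2}(1-\eta/2)^{\lfloor t-s\rfloor},$$

and the reverse inequality holds with $e^{-d}$. Integration over $(\omega_1',\omega_2')$ with respect to $\pi_1\otimes\pi_2$ gives $e^{-d}\le z\le e^d$. Lemma 4 is proved.

**Lemma 5** Under (15), inequality (13) holds with $\Lambda\le C$.

**Proof** We follow the recursion used by Cesi for lattice systems [22]. Let $\Lambda(\ell)$ be the least constant in (13) valid for all laws in $\mathcal C(I)$ with $|I|\le\ell$. By the Holley–Stroock lemma, $\Lambda(\ell)\le e^{C(1+\ell)}$.

Take a law in $\mathcal C(I)$ with $\ell<|I|\le3\ell/2$, and a test function $g$ of mean one. By approximation, $g$ may be assumed smooth and cylindrical. Let $\theta$ be the law with density $g$. Put $H=\mathrm{Ent}\,g$ and

$$\mathcal I(I')=\frac\varepsilon2\,\mathbb E\int_{I'}\frac{|\nabla_\tau g|^2}{g}\,d\tau.$$

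The interval $[\tau_1-\ell,\tau_0+\ell]$ has length at least $\ell/2$. Divide it into $m=\lceil\sqrt\ell\,\rceil$ equal parts, and let $[s,t]$ be one of them. For $\ell\ge1$, Lemma 4 gives $|z-1|\le\delta:=Ce^{-\sqrt\ell/C}$.

Define the marginals $\theta_1,\theta_2,\theta_{12}$ as in that lemma, and put $H_i=\mathrm{KL}(\theta_i|\pi_i)$. By the entropy inequality,

$$\begin{aligned}
H\ge\mathrm{KL}(\theta_{12}|\pi_{12})&=H_1+H_2+\mathrm{KL}(\theta_{12}|\theta_1\otimes\theta_2)-\int\log z\,d\theta_{12}\\
&\ge H_1+H_2-\log\int z\,d(\theta_1\otimes\theta_2).
\end{aligned}$$

The function $z-1$ has zero mean with respect to each $\pi_i$. Hence, by Pinsker's inequality,

$$\int(z-1)\,d(\theta_1\otimes\theta_2)=\int(z-1)\,d\big((\theta_1-\pi_1)\otimes(\theta_2-\pi_2)\big)\le2\delta\sqrt{H_1H_2}.$$

Thus $(1-\delta)(H_1+H_2)\le H$.

The differences $H-H_1$ and $H-H_2$ are mean conditional entropies on $[s,\tau_1]$ and $[\tau_0,t]$. Both intervals have length at most $\ell$. For $\delta<1/2$ it follows that

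$$(1-2\delta)H\le(H-H_1)+(H-H_2)\le\Lambda(\ell)\big(\mathcal I(I)+\mathcal I([s,t])\big).$$

Averaging over the $m$ choices of $[s,t]$, we get

$$\Lambda(3\ell/2)\le\frac{1+\ell^{-1/2}}{1-2Ce^{-\sqrt\ell/C}}\,\Lambda(\ell)$$

for all $\ell\ge\ell_0(\nu,M,\varepsilon)$. The product of these factors over $\ell=(3/2)^j\ell_0$ converges. Lemma 5 is proved.

**Proof of Theorem 3** The trajectories stay in $\mathbb B$. So (A) holds, and $J(\gamma)-J^*\le\operatorname{osc}\Phi\le C(1+t_1)$.

By (16), $p$ and $p_x$ are bounded by $C$ on $\mathbb B$. Hence $|q(x,t)-q(y,t)|\le C|x-y|$ there. By (15),

$$|x(t,w+h)-x(t,w)|\le MR\int_0^te^{-\nu(t-s)}|\dot h(s)|\,ds.$$

Young's inequality now gives (12) with $L\le C$. With Lemma 5, we have $1+\Lambda K^2\le C/(\alpha(2-\alpha))$, and it remains to apply Theorem 2. Theorem 3 is proved.

**Remark** Under (15), differentiation of the formula for $J^*$ gives $\partial J^*/\partial x^0=-\int\psi(0,u)\,d\pi$. By Theorem 3 and Pinsker's inequality, $-\mathbb E\,\psi(0,u^k)$ converges geometrically to this gradient of the Bellman function, which determines the optimal feedback at the initial point.

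Finally, consider the deterministic LQ-problem of [1]. The system is $\dot x=A(v,t)x+b(v,t)$ with $v(t)\in U$, and the cost $\Phi$ is quadratic in $x$. All coefficients are affine in $v$ and continuous in $t$. Let $U$ be a polytope with vertex set $U_0$. Then $\Phi$ is bounded. Neither convexity nor (15) is assumed.

An input is now a finite set of marks $(t,v)\in T\times U_0$ with distinct times. The control equals the vertex of the latest mark, and a fixed vertex before the first mark. Let $\gamma$ be the Poisson law with unit rate for each vertex, and define $J$ and $\pi$ by (3).

Let $w^t$ consist of the marks of $w$ strictly before $t$ and the marks of $u$ strictly after $t$. The *switching method* generates the marks of $w$ forward in time with the rates

$$\lambda(t,v)=\exp\frac{\Phi(w^t)-\Phi(w^t\cup\{(t,v)\})}{\varepsilon}. \tag{19}$$

This is a randomized counterpart of the conditional quasigradient rule. To compute it, let $S_v(t,x)$ be the remaining cost when $v$ is held until the next mark of $u$ and the old control is used afterwards. It is quadratic in $x$ and is found by one backward integration for each vertex. The numerator in (19) equals $S_{v'}(t,x)-S_v(t,x)$, where $x$ and $v'$ are the current state and control.

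**Theorem 4** In the LQ-problem with polyhedral $U$, the switching method (19) generates admissible controls, preserves $\pi$ and does not increase $J$. From any initial input, the law of $u^k$ converges to $\pi$ geometrically in total variation, and

$$\lim_{\varepsilon\to0}\lim_{k\to\infty}\mathbb E\,\Phi(u^k)=\inf\Phi,$$

where the infimum is over all admissible controls.

**Proof** Admissibility holds by construction. Put

$$Z=\exp\int_T\sum_{v\in U_0}(1-\lambda(t,v))\,dt,\qquad\mathcal E=Z\prod_{(t,v)\in w}\lambda(t,v),\qquad\mathcal E'=Z\prod_{(t,v)\in u}\lambda(t,v).$$

The rates are bounded. They are predictable in forward time when $u$ is given, and in reverse time when $w$ is given. By the change of intensity formula [23], $\mathcal E$ is the density of the new input with respect to $\gamma$, and $\int\mathcal E'\,\gamma(du)=1$.

Under $\gamma\otimes\gamma$, all marks have distinct times. The function $t\mapsto\Phi(w^t)$ is piecewise constant. It jumps by $-\varepsilon\log\lambda$ at each mark of $w$ and by $\varepsilon\log\lambda$ at each mark of $u$. Summing the jumps gives $e_*(u)\mathcal E=e_*(w)\mathcal E'$. Integration over $u$ proves the invariance of $\pi$, and (10) gives the monotonicity of $J$.

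For every $u$, the new input is empty with probability at least $\exp(-t_1|U_0|e^{\operatorname{osc}\Phi/\varepsilon})$. This is Doeblin's condition, which implies geometric convergence.

Since the problem is affine in $v$, the cost is weakly continuous on the admissible controls. Piecewise constant controls with values in $U_0$ are weakly dense among them, and their cost is continuous in the switching times. Hence the essential infimum of $\Phi$ for $\gamma$ equals $\inf\Phi$. For each $\delta>0$,

$$\pi(\Phi>\inf\Phi+2\delta)\le\frac{e^{-\delta/\varepsilon}}{\gamma(\Phi<\inf\Phi+\delta)}\to0,\qquad\varepsilon\to0.$$

As $\Phi$ is bounded, the last statement follows. Theorem 4 is proved.

## 4 Conclusion

The mixed arguments that give the quasigradient its nonlocal improvement property also make its noisy version exact. For the perturbed problem (1), (2) under (A), every fixed step in $(0,2)$ improves the law of the process and leads to the global minimum. In LQ-problems an iteration requires a fixed number of vector and matrix Cauchy problems. Under (15) and for a fixed step, accuracy $\delta$ is reached in $O(\log((1+t_1)/\delta))$ iterations, independently of the dimensions, without solving the Bellman equation or computing conditional expectations.

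The improvement concerns laws, and the cost of an individual realization may increase. The equations are assumed to be integrated exactly. Outside the LQ class, evaluating (5) generally requires a new integration for each $t$. The constants in Theorems 3 and 4 deteriorate rapidly as $\varepsilon\to0$, so no efficient global solution of the deterministic problem is claimed.
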